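# Convexity of the images of polar orbits up to a bounded relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal O$ be an orbit of a polar representation of a compact connected Lie group, and let $\psi$ be an affine map which sends $\mathcal O$ into the standard simplex of $\mathbb R^k$. We prove that for every point $a$ of the convex hull of $\psi(\mathcal O)$ there is a point $b\in\psi(\mathcal O)$ with $\sum_i a_i\ln(a_i/b_i)\le 4$, whatever the group, the orbit and $k$. If $b$ is allowed to be an average of $m$ points of $\psi(\mathcal O)$, the bound becomes $380/m$, and the order $1/m$ is optimal. For the set of $n\times n$ real symmetric or complex Hermitian matrices with a prescribed spectrum, we find, for each $n$, the best one-point bound valid for all spectra. As $n$ grows, it increases to $\gamma+\ln 2$ in the real case and to $\gamma$ in the complex case, where $\gamma$ is Euler's constant.

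## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. For real numbers $\lambda_1\ge\ldots\ge\lambda_n$, let $\mathcal O_\lambda$ be the set of self-adjoint $n\times n$ matrices over $\mathbb F$ with these eigenvalues. When $\lambda=(1,0,\ldots,0)$, linear images of $\mathcal O_\lambda$ are the images of the unit sphere under quadratic maps. For general $\lambda$, they are known as joint $C$-numerical ranges.

These sets belong to a larger family. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra, and let $K$ be the connected group of automorphisms of $\mathfrak g$ generated by $\exp(\operatorname{ad}\mathfrak k)$. We call an orbit of $K$ in $\mathfrak p$, or an affine copy of one, a *polar orbit*. By a theorem of Dadok [Da85], every orbit of a polar representation of a compact connected Lie group is of this form. Besides $\mathcal O_\lambda$, the examples include the groups $SO(n)$ and $U(n)$, the Stiefel manifolds of orthonormal $r$-frames in $\mathbb F^n$ with $r<n$, and all adjoint orbits of compact connected Lie groups.

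Two kinds of linear images of polar orbits are known to be convex. The first is the projection onto a maximal abelian subspace of $\mathfrak p$, by the Schur–Horn Theorem [Ho54] and its extension by Kostant [Ko73]. The second is an arbitrary image in the plane, provided $\mathfrak g$ is simple and is not $\mathfrak{sl}_2(\mathbb R)$. The latter line of work runs from the Toeplitz–Hausdorff Theorem through [We75] and [Ta02] to the recent paper of Luan and Tam [LT26]. In dimension three, convexity can already fail.

Our aim is to show that an approximate form of convexity survives in every dimension. Let
$$\Delta_k=\Bigl\{a\in\mathbb R^k:\ a_1,\ldots,a_k\ge0,\quad a_1+\ldots+a_k=1\Bigr\}.$$
For $a,b\in\Delta_k$, the *relative entropy* is
$$D(a\|b)=\sum_{i:\ a_i>0}a_i\ln\frac{a_i}{b_i}\ \in\ [0,+\infty].$$

**(1.1) Theorem.** *Let $\mathcal O$ be a polar orbit and let $\psi$ be an affine map such that $\psi(\mathcal O)\subset\Delta_k$. Then for every $a\in\operatorname{conv}\psi(\mathcal O)$ there is a point $b\in\psi(\mathcal O)$ such that*
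$$D(a\|b)\ \le\ 4.$$
*If the restricted root system of $\mathfrak g$ has no exceptional components, one can replace $4$ by $\gamma+2\ln2<1.97$.*

The idea of measuring non-convexity by relative entropy is due to Barvinok [Ba14], who proved the bound $4.8$ for maps given by positive definite quadratic forms on $\mathbb R^n$. After a linear change of variables, his setting is the orbit $\mathcal O_{(1,0,\ldots,0)}$. For that orbit, Yuan and Parrilo [YP21] determined the best constant. It is
$$\beta_n=\beta_n(\mathbb F)=-\mathbf E\ln\left(n|u_1|^2\right)=\Psi\left(\frac{dn}2\right)-\Psi\left(\frac d2\right)-\ln n,$$
where $u$ is a uniformly distributed unit vector in $\mathbb F^n$, $d=\dim_{\mathbb R}\mathbb F$ and $\Psi=\Gamma'/\Gamma$. The sequence $\beta_n$ increases to $\gamma+\ln2\approx1.27$ for $\mathbb F=\mathbb R$ and to $\gamma\approx0.58$ for $\mathbb F=\mathbb C$.

Our second result says that no other spectrum is worse.

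**(1.2) Theorem.** *Let $n\ge2$, let $\lambda_1\ge\ldots\ge\lambda_n$ be arbitrary reals and let $\psi$ be an affine map such that $\psi(\mathcal O_\lambda)\subset\Delta_k$. Then for every $a\in\operatorname{conv}\psi(\mathcal O_\lambda)$ there is a point $b\in\psi(\mathcal O_\lambda)$ such that*
$$D(a\|b)\ \le\ \beta_n(\mathbb F).$$
*For each $n$ and $\mathbb F$, no smaller constant works for all $\lambda$, $\psi$ and $a$.*

Thus the best constant in Theorem 1.1 lies between $\gamma+\ln 2$ and $4$. We do not know whether it equals $\gamma+\ln2$.

Averaging a few points makes the distance small.

**(1.3) Theorem.** *Let $\mathcal O$, $\psi$ and $a$ be as in Theorem 1.1. Then for every positive integer $m$ there is a point $b$ which is the average of $m$ not necessarily distinct points of $\psi(\mathcal O)$ and satisfies*
$$D(a\|b)\ <\ \frac{380}m.$$
*For $\mathcal O=\mathcal O_\lambda$, one can replace $380$ by $8$.*

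The order $1/m$ cannot be improved, see Remark 6.1. For real quadratic maps, the bound in [Ba14] is $15/\sqrt m$. By Pinsker's inequality, Theorem 1.3 gives $\|a-b\|_1=O(m^{-1/2})$. Hence Maurey's approximate Carathéodory Theorem [Pi81], which fails in $\ell^1$ for general sets, holds there for the images of all polar orbits in the simplex.

Neither connectedness nor polarity can be omitted from Theorem 1.1. For the two-point orbit $\{-1,1\}$ and $\psi(y)=\bigl((1+y)/2,(1-y)/2\bigr)$, the distance from $(1/2,1/2)$ to the image is infinite. For the $SO(n)$-orbit $\{x^{\otimes4}:\|x\|=1\}$, consider the map with coordinates $x_i^2x_j^2$ and the point $a$ with $a_{ii}=1/n$. By the arithmetic-geometric mean inequality, $D(a\|b)\ge\ln n$ for every $b$ in the image.

The proofs also give an estimate for convex relaxations. Suppose that $f_1,\ldots,f_k$ are affine functions, non-negative on a polar orbit $\mathcal O$, and that $(p_1,\ldots,p_k)\in\Delta_k$. Then Theorem 4.2 below implies that
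$$\max_{Y\in\mathcal O}\prod_{i=1}^kf_i(Y)^{p_i}\ \ge\ e^{-4}\max_{X\in\operatorname{conv}\mathcal O}\prod_{i=1}^kf_i(X)^{p_i},$$
and Theorem 3.2 gives the factor $e^{-\beta_n}$ for $\mathcal O_\lambda$. On the right, a concave function is maximized over a spectrahedron [KS20]. For orthogonal projections, such products are among the objectives studied in [T+19], with guarantees that deteriorate as $k$ grows.

Our construction for $\mathcal O_\lambda$ amounts to the Gram–Schmidt orthogonalization of Gaussian vectors with a suitably chosen covariance. A single Gaussian vector is used in [Ba14] and [YP21]. Spans of Gaussian vectors are used for determinantal objectives by Peregudin [Pe26], who credits that proposal to Yuan. Here we need one distribution on complete flags which controls each subspace of the flag, and also its orthogonal complement, with no loss accumulating along the flag.

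The paper is organized as follows. In Section 2, we prove the key inequality for the projection onto a random subspace. In Section 3, we use it to round a point of $\operatorname{conv}\mathcal O_\lambda$ to $\mathcal O_\lambda$. In Section 4, we show that at most five successive roundings of this kind suffice for any polar orbit. Theorems 1.1 and 1.2 are deduced in Section 5, and Theorem 1.3 in Section 6.

## 2. Quadratic forms and random subspaces

**(2.1) Notation.** For self-adjoint matrices, we write $\langle A,B\rangle=\operatorname{trace}(AB)$, and $A\succeq0$ means that $A$ is positive semidefinite. For a subspace $L$, we denote by $\Pi_L$ the orthogonal projection onto $L$ and by $A_L:L\to L$ the restriction of $\Pi_LA$ to $L$. A random subspace or unit vector is *uniform* if its distribution is invariant under all linear isometries.

We denote by $e_j$ the $j$-th elementary symmetric function of a vector, or of the eigenvalues of a matrix, with $e_0=1$. The vector $\sigma^{(i)}$ is obtained from $\sigma$ by deleting its $i$-th coordinate.

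If $A=\operatorname{diag}(s_1,\ldots,s_n)$ and $\|u\|=1$, then the eigenvalues of $A_{u^\perp}$ interlace those of $A$, and
$$\det\left(z-A_{u^\perp}\right)=\sum_{i=1}^n|u_i|^2\prod_{j\ne i}(z-s_j).\tag{2.1.1}$$

For a bounded non-negative random variable $Z$, let
$$\mathbf G\,Z=\exp\left(\mathbf E\ln Z\right)$$
be its geometric mean. The functional $\mathbf G$ is homogeneous and multiplicative, and $\mathbf G\,Z\le\mathbf E\,Z$. Moreover, by the concavity of the logarithm,
$$\mathbf G(Z+Z')\ \ge\ \mathbf G\,Z+\mathbf G\,Z'\tag{2.1.2}$$
for any joint distribution of $Z$ and $Z'$.

This section is devoted to the following inequality.

**(2.2) Theorem.** *Let $\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_n)$ with all $\sigma_i>0$ and let $1\le r\le n-1$. Let $L\subset\mathbb F^n$ be a uniform $r$-dimensional subspace and let $P$ be the orthogonal projection onto $\Sigma^{1/2}L$. Define*
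$$X_r(\sigma)=\operatorname{diag}(x_1,\ldots,x_n),\quad\text{where}\quad x_i=\frac{\sigma_i\,e_{r-1}\left(\sigma^{(i)}\right)}{e_r(\sigma)}.$$
*Then for every $Q\succeq0$ we have*
$$\mathbf G\langle Q,P\rangle\ge e^{-\beta_n}\langle Q,X_r(\sigma)\rangle\quad\text{and}\quad\mathbf G\langle Q,I-P\rangle\ge e^{-\beta_n}\langle Q,I-X_r(\sigma)\rangle.$$

The matrix $X_r(\sigma)$ has trace $r$, but in general it is not the expectation of $P$. Its entries are the inclusion probabilities of maximum entropy sampling, see [CDL94].

We begin with a correlation inequality.

**(2.3) Lemma.** *Let $A$ be a positive definite $N\times N$ matrix, let $1\le r\le N$ and let $L\subset\mathbb F^N$ be a uniform $r$-dimensional subspace. Then*
$$\mathbf E\,\frac1{\operatorname{trace}\left((A_L)^{-1}\right)}\ \le\ \frac{e_r(A)}{(N-r+1)\,e_{r-1}(A)}.$$

*Proof.* By continuity, we may assume that $A=\operatorname{diag}(s_1,\ldots,s_N)$ with $s_1>\ldots>s_N$. Let $\mu=(\mu_1>\ldots>\mu_r)$ be the eigenvalues of $A_L$. We claim that
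$$\operatorname{Cov}\bigl(F(\mu),H(\mu)\bigr)\ \ge\ 0\tag{2.3.1}$$
for all bounded measurable functions $F$ and $H$ that are non-decreasing in the coordinatewise order. For $r=N$ there is nothing to prove.

Suppose that $r=N-1$, so that $L=u^\perp$ for a uniform unit vector $u$. The numbers $w_i=|u_i|^2$ have density proportional to $\prod_iw_i^{d/2-1}$ on $\Delta_N$. By (2.1.1),
$$w_i=\frac{\prod_j(s_i-\mu_j)}{\prod_{j\ne i}(s_i-s_j)}.$$
This is a bijection from the box $\prod_j(s_{j+1},s_j)$ onto the relative interior of $\Delta_N$. Since $w$ is an invertible affine function of $e_1(\mu),\ldots,e_{N-1}(\mu)$, the Jacobian is a constant multiple of the Vandermonde determinant. We obtain the Dixon–Anderson density [An91] of $\mu$, which is proportional to
$$\prod_{i<j}(\mu_i-\mu_j)\prod_{i,j}|s_i-\mu_j|^{d/2-1}.$$
The mixed second derivatives of its logarithm are $(\mu_i-\mu_j)^{-2}>0$. The continuous FKG inequality, see [KR80], states that (2.3.1) holds for any positive log-supermodular density on a box. This proves the claim for $r=N-1$.

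Also, $\mu_j$ is a root of $\sum_iw_i/(z-s_i)=0$. Differentiating with $w$ fixed, we get
$$\frac{\partial\mu_j}{\partial s_i}=\frac{w_i(\mu_j-s_i)^{-2}}{\sum_lw_l(\mu_j-s_l)^{-2}}\ >\ 0.$$
The distribution of $w$ does not depend on $s$. Hence $\mathbf E\,F(\mu)$ is a non-decreasing function of $s$ whenever $F$ is non-decreasing.

We now use downward induction on $r$. We choose $L$ as a uniform hyperplane in a uniform $(r+1)$-dimensional subspace $L'$. Let $\mu'$ be the spectrum of $A_{L'}$, which is simple with probability one. Then
$$\operatorname{Cov}(F,H)=\mathbf E\operatorname{Cov}(F,H\mid\mu')+\operatorname{Cov}\bigl(\mathbf E(F\mid\mu'),\ \mathbf E(H\mid\mu')\bigr).$$
The first term is non-negative by the hyperplane case. Both conditional expectations are non-decreasing in $\mu'$, so the second term is non-negative by the induction hypothesis. This proves (2.3.1).

We apply (2.3.1) to $F=\left(\sum_j\mu_j^{-1}\right)^{-1}$ and $H=e_{r-1}(\mu)$. Since $FH=e_r(\mu)$, we get
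$$\mathbf E\,F\ \le\ \frac{\mathbf E\,e_r(A_L)}{\mathbf E\,e_{r-1}(A_L)}.$$
Furthermore,
$$e_j(A_L)=e_j(A\Pi_L)=\sum_{|J|=j}\det(\Pi_L)_{JJ}\prod_{i\in J}s_i.\tag{2.3.2}$$
The principal $j\times j$ minors of $\Pi_L$ have equal expectations and sum to $\binom rj$. Therefore $\mathbf E\,e_j(A_L)=\binom rj\binom Nj^{-1}e_j(A)$, which gives the required bound. ∎

Next, we estimate the diagonal entries of $P$.

**(2.4) Lemma.** *In the notation of Theorem 2.2, we have $\mathbf G\,P_{ii}\ge e^{-\beta_n}x_i$ for $i=1,\ldots,n$.*

*Proof.* We may assume that $i=n$. Let $\mathbf e$ be the last standard basis vector, and let $L'$ be the orthogonal projection of $L$ onto $\mathbf e^\perp=\mathbb F^{n-1}$. With probability one, $\dim L'=r$ and
$$\Pi_L\mathbf e=\rho\,\mathbf e+\sqrt{\rho(1-\rho)}\,u,$$
where $\rho=\|\Pi_L\mathbf e\|^2\in(0,1)$ and $u\in L'$ is a unit vector. The distribution of $L$ is invariant under the isometries of $\mathbb F^{n-1}$. Hence the pair $(L',u)$ is independent of $\rho$, the subspace $L'$ is uniform, and $u$ is a uniform unit vector in $L'$.

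The subspace $L$ is the graph over $L'$ of the functional $y\mapsto\sqrt{\rho/(1-\rho)}\,u^*y$. Let $M=\Sigma_{L'}$. From
$$P_{nn}=\max_{y\in L\setminus\{0\}}\frac{\sigma_n|y_n|^2}{y^*\Sigma y}$$
we obtain
$$\frac{P_{nn}}{1-P_{nn}}=\frac{\sigma_n\rho}{1-\rho}\max_{y\in L'\setminus\{0\}}\frac{|u^*y|^2}{y^*My}=\frac{\sigma_n\rho}{1-\rho}\,u^*M^{-1}u.$$
Letting $R=1/\operatorname{trace}(M^{-1})$ and $\xi=\rho R\,u^*M^{-1}u$, we can rewrite this as
$$P_{nn}=\frac{\sigma_n\xi}{(1-\rho)R+\sigma_n\xi}.\tag{2.4.1}$$

Given $L'$, the variable $\xi$ is a fixed convex combination of the variables $\rho|u_j|^2$, where $u_1,\ldots,u_r$ are the coordinates of $u$ in an orthonormal eigenbasis of $M$. The vector $\sqrt\rho\,(u_1,\ldots,u_r)$ is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbb F^n$. By (2.1.2) and the definition of $\beta_n$,
$$\mathbf E\,\xi=\frac1n\qquad\text{and}\qquad\mathbf G\,\xi\ \ge\ \frac{e^{-\beta_n}}n.$$
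By independence and Lemma 2.3 with $N=n-1$,
$$\mathbf E\,(1-\rho)R=\frac{n-r}n\,\mathbf E\,R\ \le\ \frac1n\cdot\frac{e_r\left(\sigma^{(n)}\right)}{e_{r-1}\left(\sigma^{(n)}\right)}.$$
We bound the geometric mean of the denominator in (2.4.1) by its expectation and conclude that
$$\mathbf G\,P_{nn}\ \ge\ e^{-\beta_n}\frac{\sigma_ne_{r-1}\left(\sigma^{(n)}\right)}{e_r\left(\sigma^{(n)}\right)+\sigma_ne_{r-1}\left(\sigma^{(n)}\right)}=e^{-\beta_n}x_n.\qquad∎$$

The last lemma reduces arbitrary directions to coordinate directions.

**(2.5) Lemma.** *In the notation of Theorem 2.2, for every $v\in\mathbb F^n$ we have*
$$\mathbf G\left(v^*Pv\right)\ \ge\ \sum_{i=1}^n|v_i|^2\,\mathbf G\,P_{ii}.$$

*Proof.* We assume that $v\ne0$ and $\sigma_1\ge\ldots\ge\sigma_n$. Let $w=\Sigma^{1/2}v$ and $h=\Pi_Lw$. With probability one, $h\neq 0$, and $L\cap w^\perp$ is the orthogonal complement of $h$ in $L$. By Cramer's rule,
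$$v^*Pv=h^*(\Sigma_L)^{-1}h=\|h\|^2\,\frac{\det\Sigma_{L\cap w^\perp}}{\det\Sigma_L}.$$
For a positive vector $s\in\mathbb R^{n-1}$, let
$$\Phi(s)=\mathbf G\det\bigl(\operatorname{diag}(s)_V\bigr),$$
where $V\subset\mathbb F^{n-1}$ is a uniform $(r-1)$-dimensional subspace (for $r=1$, we let $\Phi=1$). The function $\Phi$ is symmetric. By (2.3.2) and (2.1.2), it is concave in each variable separately.

The subspace $L\cap w^\perp$ is uniform in $w^\perp$, and the distribution of $\|h\|^2/\|w\|^2$ does not depend on $w$. Consequently,
$$\mathbf G\left(v^*Pv\right)=C\,\|w\|^2\,\Phi(\mu),\tag{2.5.1}$$
where $\mu_1\ge\ldots\ge\mu_{n-1}$ are the eigenvalues of $\Sigma_{w^\perp}$ and $C>0$ does not depend on $v$. In particular, $\mathbf G\,P_{ii}=C\sigma_i\Phi\left(\sigma^{(i)}\right)$. It remains to prove that
$$\Phi(\mu)\ \ge\ \sum_{i=1}^np_i\,\Phi\left(\sigma^{(i)}\right),\quad\text{where}\quad p_i=\frac{|w_i|^2}{\|w\|^2}.\tag{2.5.2}$$

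We replace the coordinates of $\mu$, one at a time, by randomly chosen coordinates of $\sigma$. Before step $j$, the numbers $\mu_1,\ldots,\mu_{j-1}$ have been replaced by all but one of $\sigma_1,\ldots,\sigma_j$. Let $\sigma_l$ be the unused one. By interlacing,
$$\sigma_l\ \ge\ \sigma_j\ \ge\ \mu_j\ \ge\ \sigma_{j+1}.$$
At step $j$, we replace $\mu_j$ by either $\sigma_l$ or $\sigma_{j+1}$, with probabilities chosen so that the conditional expectation is $\mu_j$.

No step increases the expectation of $\Phi$, and each step preserves the expectation of the monic polynomial whose roots are the current coordinates. After $n-1$ steps, we arrive at a permutation of $\sigma^{(i)}$ with some probability $q_i$. Thus
$$\Phi(\mu)\ge\sum_iq_i\Phi\left(\sigma^{(i)}\right)\qquad\text{and}\qquad\prod_j(z-\mu_j)=\sum_iq_i\prod_{j\ne i}(z-\sigma_j).$$
Comparing with (2.1.1), we get $\sum_iq_i/(z-\sigma_i)=\sum_ip_i/(z-\sigma_i)$. Hence $p$ and $q$ give the same total weight to each distinct value among $\sigma_1,\ldots,\sigma_n$. Since $\Phi\left(\sigma^{(i)}\right)=\Phi\left(\sigma^{(j)}\right)$ whenever $\sigma_i=\sigma_j$, inequality (2.5.2) follows. ∎

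**(2.6) Proof of Theorem 2.2.** We write $Q$ as a sum of matrices $vv^*$. By (2.1.2) and Lemmas 2.5 and 2.4,
$$\mathbf G\langle Q,P\rangle\ \ge\ \sum_iQ_{ii}\,\mathbf G\,P_{ii}\ \ge\ e^{-\beta_n}\langle Q,X_r(\sigma)\rangle.$$
Next, $I-P$ is the orthogonal projection onto $\Sigma^{-1/2}L^\perp$, and $L^\perp$ is a uniform $(n-r)$-dimensional subspace. The $i$-th diagonal entry of $X_{n-r}\left(\sigma_1^{-1},\ldots,\sigma_n^{-1}\right)$ equals
$$\frac{e_r\left(\sigma^{(i)}\right)}{e_r(\sigma)}=1-x_i.$$
Therefore, the second inequality is the first one applied to $\Sigma^{-1}$ and $n-r$. ∎

## 3. A rounding problem for matrices with a given spectrum

**(3.1) Definition.** Let $\mathcal O$ be a compact subset of a finite-dimensional real vector space. We say that a point $X$ *rounds to $\mathcal O$ with cost $(c,\kappa)$* if there are random points $Y,Y'\in\mathcal O$ such that $\mathbf E\,Y'=X$ and
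$$\mathbf G\,f(Y)\ \ge\ e^{-c}f(X)\qquad\text{and}\qquad\mathbf E\,f(Y')^2\ \le\ \kappa f(X)^2$$
for every affine function $f$ that is non-negative on $\mathcal O$.

The points $Y$ and $Y'$ may not depend on $f$. The bound for $Y'$ is needed only for Theorem 1.3.

**(3.2) Theorem.** *Every $X\in\operatorname{conv}\mathcal O_\lambda$ rounds to $\mathcal O_\lambda$ with cost $\left(\beta_n,\ 3-2/n\right)$.*

*Proof.* We assume that the $\lambda_i$ are not all equal, since otherwise $\mathcal O_\lambda$ is a point. Conjugating, we assume that $X=\operatorname{diag}(x)$. Let $\mathcal P$ be the convex hull of the permutations of $\lambda$. The Schur–Horn Theorem states that $\mathcal P$ is the set of diagonals of the matrices in $\mathcal O_\lambda$, for either field. In particular, $x\in\mathcal P$. Let
$$\nu_r=\lambda_r-\lambda_{r+1}\ \ge\ 0\quad\text{for}\quad r=1,\ldots,n-1.$$

*Step 1: non-negative affine functions.* Let $f(Z)=\text{const}+\langle B,Z\rangle$ be non-negative on $\mathcal O_\lambda$. Let $b_1\le\ldots\le b_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $u_1,\ldots,u_n$. Let $Q_r^+,Q_r^-\succeq0$ be the positive and negative parts of $B-b_rI$. For any $Z_r$ of trace $r$, we have
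$$\langle Q_r^+,Z_r\rangle+\langle Q_r^-,I-Z_r\rangle=\langle B,Z_r\rangle-(b_1+\ldots+b_r).$$
Let $f_0=f\left(\sum_j\lambda_ju_ju_j^*\right)\ge0$. Whenever $\operatorname{trace}Z_r=r$ for all $r$, we obtain
$$f\left(\lambda_nI+\sum_{r=1}^{n-1}\nu_rZ_r\right)=f_0+\sum_{r=1}^{n-1}\nu_r\Bigl(\langle Q_r^+,Z_r\rangle+\langle Q_r^-,I-Z_r\rangle\Bigr).\tag{3.2.1}$$

*Step 2: the choice of $\Sigma$.* Suppose that $x$ lies in the relative interior of $\mathcal P$. We consider the function
$$F(t)=\lambda_n\sum_{i=1}^nt_i+\sum_{r=1}^{n-1}\nu_r\ln e_r\left(e^{t_1},\ldots,e^{t_n}\right)-\langle x,t\rangle\quad\text{for}\quad t\in\mathbb R^n.$$
It does not change when the same number is added to all $t_i$. The logarithm in the $r$-th term is at least the sum of the $r$ largest coordinates of $t$. Hence
$$F(t)\ \ge\ \max_{y\in\mathcal P}\langle y-x,t\rangle.$$
Since $\dim\mathcal P=n-1$, the right-hand side tends to $+\infty$ as $\|t\|\to\infty$ within the hyperplane $\sum_it_i=0$. Therefore $F$ attains its minimum at some $t$. With $\sigma_i=e^{t_i}$, the equation $\nabla F(t)=0$ reads
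$$X=\lambda_nI+\sum_{r=1}^{n-1}\nu_rX_r(\sigma).\tag{3.2.2}$$

*Step 3: the point $Y$.* Let $L_1\subset\ldots\subset L_{n-1}$ be a uniform complete flag in $\mathbb F^n$, and let $P_r$ be the orthogonal projection onto $\Sigma^{1/2}L_r$, where $\Sigma=\operatorname{diag}(\sigma)$. These projections are nested, so
$$Y=\lambda_nI+\sum_{r=1}^{n-1}\nu_rP_r\ \in\ \mathcal O_\lambda.$$
By (3.2.1), (2.1.2), Theorem 2.2 and (3.2.2),
$$\mathbf G\,f(Y)\ \ge\ f_0+e^{-\beta_n}\bigl(f(X)-f_0\bigr)\ \ge\ e^{-\beta_n}f(X).$$

If $x$ lies on the relative boundary of $\mathcal P$, we approximate it by relative interior points. Since $\mathcal O_\lambda$ is compact, a subsequence of the corresponding random matrices converges in distribution to some $Y$. For each $f$, the function $\ln f$ is upper semicontinuous and bounded above on $\mathcal O_\lambda$, so the inequality passes to the limit.

*Step 4: the point $Y'$.* Let $Y_0\in\mathcal O_\lambda$ have diagonal $x$. Let $T=\operatorname{diag}(\tau_1,\ldots,\tau_n)$, where the $\tau_i$ are independent uniform signs, and let $Y'=TY_0T$. Then $Y'\in\mathcal O_\lambda$ and $\mathbf E\,Y'=X$.

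We write $Y_0=\lambda_nI+\sum_r\nu_rP_r^0$, where $P_r^0$ is an orthogonal projection of rank $r$, and apply (3.2.1) with $Z_r=TP_r^0T$. If $Q,R\succeq0$, then $\langle Q,TRT\rangle$ is a positive semidefinite quadratic form in $\tau$. Also, $I-Z_r=T(I-P_r^0)T$ and $f_0=(f_0/n)\sum_i\tau_i^2$. Hence
$$f(Y')=\sum_{i,j}C_{ij}\tau_i\tau_j$$
for a real matrix $C\succeq0$ with $\operatorname{trace}C=\mathbf E\,f(Y')=f(X)$. It follows that
$$\operatorname{Var}f(Y')=2\sum_{i\ne j}C_{ij}^2\ \le\ 2\sum_{i\ne j}C_{ii}C_{jj}\ \le\ 2\left(1-\frac1n\right)f(X)^2.\qquad∎$$

## 4. A rounding problem for polar orbits

**(4.1) Notation.** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and $K$ be as in Section 1, and let $\theta$ be the Cartan involution. We fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and a system of simple restricted roots. We denote by $W$ the Weyl group, by $\alpha^\vee\in\mathfrak a$ the coroot of a restricted root $\alpha$, and by $s_\alpha$ the corresponding reflection. We use the standard structure theory, see Chapters VI and VII of [Kn02], and in particular the following facts. The last two can be found in [Ko73].

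1. Every $K$-orbit in $\mathfrak p$ meets $\mathfrak a$ in exactly one $W$-orbit.
2. For $\lambda\in\mathfrak a$, the orthogonal projection of $K\lambda$ onto $\mathfrak a$ is $\operatorname{conv}(W\lambda)$. Hence $\mathfrak a\cap\operatorname{conv}(K\lambda)=\operatorname{conv}(W\lambda)$.
3. For dominant $x,\lambda\in\mathfrak a$, we have $x\in\operatorname{conv}(W\lambda)$ if and only if $\lambda-x$ is a non-negative combination of simple coroots.

Throughout this section, $\beta_n=\beta_n(\mathbb R)$. We note that $\beta_2=\ln2$ and $\beta_8=11/6-\ln2$.

**(4.2) Theorem.** *Every point of the convex hull of a polar orbit rounds to that orbit with cost $(4,48)$. If the restricted root system has no exceptional components, it rounds with cost $(\gamma+2\ln2,\ 6)$.*

First, we record how costs combine.

**(4.3) Lemma.**

1. *Suppose that $X$ rounds to $\mathcal O$ and that an affine map $T$ sends $\mathcal O$ into $\mathcal O'$. Then $T(X)$ rounds to $\mathcal O'$ with the same cost.*
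2. *If $X_i$ rounds to $\mathcal O_i$ with cost $(c,\kappa)$ for $i=1,2$, then $(X_1,X_2)$ rounds to $\mathcal O_1\times\mathcal O_2$ with cost $(c,\kappa)$.*
3. *If $x$ rounds to $Ky$ with cost $(c_1,\kappa_1)$ and $y$ rounds to $Kz$ with cost $(c_2,\kappa_2)$, then $x$ rounds to $Kz$ with cost $(c_1+c_2,\ \kappa_1\kappa_2)$.*

*Proof.* For Part (1), we apply $T$ to the random points.

For Part (2), we write an affine function which is non-negative on $\mathcal O_1\times\mathcal O_2$ as $f_1(Y_1)+f_2(Y_2)$. Moving a constant from one term to the other, we make each $f_i$ non-negative on $\mathcal O_i$. It remains to use (2.1.2) and the triangle inequality in $L^2$.

For Part (3), we represent a random point of $Ky$ as $gy$ with a random $g\in K$. We take an independent random point $Z\in Kz$ which rounds $y$, and we use $gZ$. If $f$ is non-negative on $Kz$, then so is $f\circ g$. Moreover, $f$ is non-negative on $Ky\subset\operatorname{conv}(Kz)$. Each requirement of Definition 3.1 now follows by conditioning on $g$. ∎

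When the restricted root system is irreducible of type $B_n$, $C_n$, $BC_n$ or $D_n$, we identify $\mathfrak a$ with $\mathbb R^n$ by the standard coordinate functions $\varepsilon_1,\ldots,\varepsilon_n$. For type $A_{n-1}$, we identify it with the hyperplane of vectors with zero sum. In all these cases the differences $\varepsilon_i-\varepsilon_j$ are roots. We write $x\prec y$ if $x$ is a convex combination of permutations of $y$. Equivalently, the coordinate sums are equal and, for each $l$, the sum of the $l$ largest coordinates of $x$ does not exceed that of $y$.

**(4.4) Lemma.** *Let $x,y\in\mathfrak a$.*

1. *If $x\in[y,s_\alpha y]$ for a restricted root $\alpha$, then $x$ rounds to $Ky$ with cost $(\ln2,2)$.*
2. *If the restricted root system is irreducible and classical and $x\prec y$ in $\mathbb R^n$, then $x$ rounds to $Ky$ with cost $(\beta_n,3)$.*

*Proof.* In Part (1), we let $n=2$ and $\alpha_1=\alpha$. In Part (2), we let $\alpha_i=\varepsilon_i-\varepsilon_{i+1}$ for $i=1,\ldots,n-1$. We choose $E_i$ in the root space of $\alpha_i$ and let $F_i=-\theta E_i$, scaling so that $[E_i,F_i]=\alpha_i^\vee$, see Proposition 6.52 of [Kn02].

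For $i\ne j$, the functional $\alpha_i-\alpha_j$ is not a root. Neither is $\alpha_i+\alpha_j$ for $|i-j|>1$, nor $2\alpha_i+\alpha_j$ for $|i-j|=1$. Hence the elements $E_i,F_i,\alpha_i^\vee$ satisfy the Serre relations of type $A_{n-1}$ and define a homomorphism $\phi:\mathfrak{sl}_n(\mathbb R)\to\mathfrak g$. It intertwines the involution $A\mapsto-A^T$ with $\theta$, so it sends symmetric matrices to $\mathfrak p$ and skew-symmetric matrices to $\mathfrak k$.

In both cases we can write
$$x=z+\phi\left(\operatorname{diag}x'\right)\quad\text{and}\quad y=z+\phi\left(\operatorname{diag}y'\right),$$
where $x'\prec y'$ are vectors with zero sum and $z\in\mathfrak a$ is annihilated by all $\alpha_i$. The element $z$ commutes with the image of $\phi$, and $\mathcal O_{y'}$ is an orbit of the connected group $SO(n)$. Therefore, the map $A\mapsto z+\phi(A)$ sends $\mathcal O_{y'}$ into $Ky$. We finish by Theorem 3.2 and Part (1) of Lemma 4.3. ∎

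In the classical case, two such steps suffice, regardless of the rank.

**(4.5) Lemma.** *Let the restricted root system be of type $B_n$, $C_n$, $BC_n$ or $D_n$. Let $x,\lambda\in\mathfrak a$ be dominant, with $x\in\operatorname{conv}(W\lambda)$ and $x_n\ge0$. Then there are $\lambda'\in W\lambda$, a root $\alpha$ and a point $y\in[\lambda',s_\alpha\lambda']$ such that $x\prec y$.*

*Proof.* We have $x_1\ge\ldots\ge x_n\ge0$ and
$$x_1+\ldots+x_l\ \le\ \lambda_1+\ldots+\lambda_l\quad\text{for}\quad l=1,\ldots,n.\tag{4.5.1}$$

In types $B_n$, $C_n$ and $BC_n$, we have $\lambda_1\ge\ldots\ge\lambda_n\ge0$. For $j=n,\ldots,1$, let $S_j$ be the segment of points
$$\left(\lambda_1,\ldots,\lambda_{j-1},\ \lambda_j-s,\ -\lambda_{j+1},\ldots,-\lambda_n\right),\qquad0\le s\le2\lambda_j.$$
Its endpoints lie in $W\lambda$ and are exchanged by the reflection in $\varepsilon_j$.

In type $D_n$, we have $\lambda_1\ge\ldots\ge\lambda_{n-1}\ge|\lambda_n|$, and there is the additional inequality
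$$x_1+\ldots+x_{n-1}-x_n\ \le\ \lambda_1+\ldots+\lambda_{n-1}-\lambda_n.\tag{4.5.2}$$
For $j=n-1,\ldots,1$, let $\eta_j=(-1)^{n-1-j}\lambda_n$ and let $S_j$ be the segment of points
$$\left(\lambda_1,\ldots,\lambda_{j-1},\ \lambda_j-s,\ -\lambda_{j+1},\ldots,-\lambda_{n-1},\ \eta_j-s\right),\qquad0\le s\le\lambda_j+\eta_j.$$
Its initial point differs from $\lambda$ by an even number of sign changes, and its endpoints are exchanged by the reflection in $\varepsilon_j+\varepsilon_n$.

In both cases, the first segment starts at $\lambda$. The coordinate sum at the end of $S_j$ equals that at the start of $S_{j-1}$, and the sum at the end of $S_1$ is non-positive. Hence some $S_j$ contains a point $y$ with $\sum_iy_i=\sum_ix_i$.

It remains to find, for each $l<n$, some $l$ coordinates of $y$ whose sum is at least $x_1+\ldots+x_l$. For $l<j$, the first $l$ coordinates will do, by (4.5.1). For $l\ge j$, it is enough to find $n-l$ coordinates of $y$ with a non-positive sum, because all $x_i$ are non-negative.

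In types $B_n$, $C_n$ and $BC_n$, we take the last $n-l$ coordinates. The same choice works in type $D_n$ for $l\le n-2$, since $-\lambda_{n-1}+\eta_j-s\le0$. If $l=n-1>j$, we take $y_{n-1}=-\lambda_{n-1}$.

The only remaining case is type $D_n$ with $l=j=n-1$. Then, by (4.5.2),
$$y_1+\ldots+y_{n-1}-y_n=\lambda_1+\ldots+\lambda_{n-1}-\lambda_n\ \ge\ x_1+\ldots+x_{n-1}-x_n.$$
Adding the equation $\sum_iy_i=\sum_ix_i$, we get $y_1+\ldots+y_{n-1}\ge x_1+\ldots+x_{n-1}$. ∎

**(4.6) Proof of Theorem 4.2.** A $K$-orbit is the product of orbits in the non-compact simple ideals of $\mathfrak g$. By Part (2) of Lemma 4.3, we may assume that the restricted root system is irreducible. By the facts in Section 4.1, it suffices to round a dominant $x\in\operatorname{conv}(W\lambda)$ to $K\lambda$, where $\lambda$ is dominant.

In type $A_{n-1}$, we have $x\prec\lambda$, and Part (2) of Lemma 4.4 applies. In the other classical types, we apply Lemma 4.5. The condition $x_n\ge0$ is automatic except in type $D_n$, where we can ensure it by replacing $\varepsilon_n$ with $-\varepsilon_n$. By Lemma 4.4 and Part (3) of Lemma 4.3, in every classical type the point $x$ rounds to $K\lambda$ with cost
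$$\left(\beta_n+\ln2,\ 6\right).\tag{4.6.1}$$
This proves the second assertion.

Now let the root system be exceptional, and let $\alpha$ be any root. The line $x+\mathbb R\alpha^\vee$ meets $\operatorname{conv}(W\lambda)$ in an $s_\alpha$-invariant segment $[y,s_\alpha y]$. By Lemma 4.4, $x$ rounds to $Ky$ with cost $(\ln2,2)$. The point $y$ is not in the interior of $\operatorname{conv}(W\lambda)$, and we replace it by its dominant representative.

In the expansion of $\lambda-y$ in simple coroots, some coefficient vanishes. Indeed, the dominant representative of a point depends on the point continuously. If all coefficients were positive, fact (3) would make $y$ an interior point.

Let $J$ be the set of simple roots with one such root removed, and let $\mathfrak a_J\subset\mathfrak a$ be the common kernel of the roots in $J$. Let $\mathfrak g'$ be the derived algebra of the centralizer of $\mathfrak a_J$ in $\mathfrak g$. It is $\theta$-stable and semisimple. The span $\mathfrak a'$ of the coroots of $J$ is maximal abelian in $\mathfrak g'\cap\mathfrak p$, and $J$ is a system of simple restricted roots of $\mathfrak g'$. Let $K'\subset K$ be the connected subgroup corresponding to $\mathfrak g'\cap\mathfrak k$.

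We can write $y=z+y'$ and $\lambda=z+\lambda'$ with $z\in\mathfrak a_J$ and $y',\lambda'\in\mathfrak a'$. By fact (3) for $\mathfrak g'$, we have $y'\in\operatorname{conv}(K'\lambda')$. Also, $z+K'\lambda'\subset K\lambda$. By Lemma 4.3, at the cost $(\ln2,2)$ we have reduced the problem to the connected components of the Dynkin diagram with one node deleted.

Deleting a node from $G_2$, $F_4$ or $E_6$ leaves only classical components. The only exceptional component that can arise from $E_7$ is $E_6$, and the only ones that can arise from $E_8$ are $E_7$ and $E_6$. After at most three reductions, we are left with classical components of rank at most $7$, to which (4.6.1) applies with $n\le8$. The total cost is at most
$$\left(\beta_8+4\ln2,\ 6\cdot2^3\right)=\left(\frac{11}6+3\ln2,\ 48\right),$$
and $11/6+3\ln2<3.92$. ∎

## 5. Proofs of Theorems 1.1 and 1.2

**(5.1) The upper bounds.** Since $\psi=(\psi_1,\ldots,\psi_k)$ is affine, we have $a=\psi(X)$ for some $X\in\operatorname{conv}\mathcal O$. Suppose that $X$ rounds to $\mathcal O$ with cost $(c,\kappa)$, and let $Y$ be as in Definition 3.1. Each $\psi_i$ is non-negative on $\mathcal O$, so
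$$\mathbf E\,D\bigl(a\,\|\,\psi(Y)\bigr)=\sum_{i:\ a_i>0}a_i\ln\frac{\psi_i(X)}{\mathbf G\,\psi_i(Y)}\ \le\ c.$$
Hence $D(a\|b)\le c$ for some $b\in\psi(\mathcal O)$. Theorem 4.2 now gives Theorem 1.1, and Theorem 3.2 gives the bound of Theorem 1.2. ∎

**(5.2) Optimality in Theorem 1.2.** We use equidistributed forms of rank one, as in [YP21], and include the short argument. Let $\lambda=(1,0,\ldots,0)$. Let $v_1,\ldots,v_k$, where $k=Nn$, be the vectors of $N$ independent uniform orthonormal bases of $\mathbb F^n$. We define
$$\psi_i(Y)=\frac{v_i^*Yv_i}N\quad\text{and}\quad a=\psi(I/n)=\left(\frac1k,\ldots,\frac1k\right).$$
For every $Y\succeq0$ of trace $1$, we have $\psi(Y)\in\Delta_k$, and for every $\epsilon>0$ we have
$$D\bigl(a\,\|\,\psi(Y)\bigr)\ \ge\ -\frac1k\sum_{i=1}^k\ln\left(n\,v_i^*Yv_i+\epsilon\right).$$
For a fixed $\epsilon$, the functions of $Y$ on the right are equicontinuous on a compact set. By the law of large numbers, as $N\to\infty$, with probability one they converge uniformly to
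$$-\mathbf E\ln\left(n\,u^*Yu+\epsilon\right),\tag{5.2.1}$$
where $u$ is a uniform unit vector. For $Y\in\mathcal O_\lambda$, the value of (5.2.1) does not depend on $Y$ and tends to $\beta_n$ as $\epsilon\to0$. Thus no constant below $\beta_n$ is possible. ∎

## 6. Proof of Theorem 1.3

*Proof.* Let $a=\psi(X)$, where $X$ rounds to $\mathcal O$ with cost $(c,\kappa)$. We take $(c,\kappa)=(4,48)$ in general and $(c,\kappa)=(\gamma+\ln2,\ 3)$ for $\mathcal O_\lambda$. In both cases, $c+\ln\kappa\ge2$.

By Section 5.1, there is a point $b^0\in\psi(\mathcal O)$ with $D(a\|b^0)\le c$. Let $Y_1,\ldots,Y_{m-1}$ be independent copies of the point $Y'$ of Definition 3.1, and let
$$b=\frac1m\left(b^0+\sum_{j=1}^{m-1}\psi(Y_j)\right).$$
Below we consider only the indices $i$ with $a_i>0$. Letting $z_i=b_i^0/a_i>0$ and $T_i=\sum_j\psi_i(Y_j)/a_i$, we have
$$D(a\|b)=\sum_ia_i\ln\frac m{z_i+T_i}\qquad\text{and}\qquad\sum_ia_i\ln z_i\ \ge\ -c.$$

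Each $T_i$ is a sum of $m-1$ independent copies of a variable $Z\ge0$ with $\mathbf E\,Z=1$ and $\mathbf E\,Z^2\le\kappa$. Following Bennett [Be62], we compare $Z$ with the variable $Z_0$ that equals $\kappa$ with probability $1/\kappa$ and $0$ otherwise.

For $t>0$, let $q$ be the quadratic polynomial which agrees with $x\mapsto e^{-tx}$ at $0$ and agrees with it to first order at $\kappa$. The second derivative of $e^{-tx}$ is positive and the third is negative. Hence the leading coefficient of $q$ is positive and $q(x)\ge e^{-tx}$ for $x\ge0$. Therefore,
$$\mathbf E\,e^{-tZ}\ \le\ \mathbf E\,q(Z)\ \le\ \mathbf E\,q(Z_0)=\mathbf E\,e^{-tZ_0}.$$
It follows that $\mathbf E\,e^{-tT_i}\le\mathbf E\,e^{-t\kappa B}$, where $B$ is binomial with parameters $m-1$ and $1/\kappa$. By the formula $\ln x=\int_0^\infty\left(e^{-t}-e^{-tx}\right)dt/t$, we get
$$\mathbf E\ln(z_i+T_i)\ \ge\ \mathbf E\ln(z_i+\kappa B).$$

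The function $s\mapsto\mathbf E\ln\left(e^s+\kappa B\right)$ is convex and increasing. Jensen's inequality with the weights $a_i$ gives
$$\mathbf E\,D(a\|b)\ \le\ \mathbf E\ln\frac m{e^{-c}+\kappa B}=\mathbf E\ln\frac m{\kappa(B+1)}+\mathbf E\ln\frac{\kappa(B+1)}{e^{-c}+\kappa B}.$$
We have
$$\mathbf E\,\frac1{B+1}=\frac\kappa m\left(1-\left(1-\frac1\kappa\right)^m\right)\ \le\ \frac\kappa m,$$
so the first term is non-positive. In the second term, the logarithm equals $c+\ln\kappa$ when $B=0$, and it is at most $1/B\le2/(B+1)$ when $B\ge1$. In either case, it is at most $(c+\ln\kappa)/(B+1)$. Consequently,
$$\mathbf E\,D(a\|b)\ \le\ \frac{\kappa\,(c+\ln\kappa)}m.$$
Since $48(4+\ln48)<380$ and $3(\gamma+\ln6)<8$, some realization of $b$ satisfies the required bound. ∎

**(6.1) Remark.** Let us take $\mathbb F=\mathbb R$ and $n>m$ in the example of Section 5.2. Any convex combination of $m$ points of the image is $\psi(Y)$ for some $Y\succeq0$ of trace $1$ and rank at most $m$. By convexity and symmetry, among such matrices (5.2.1) is smallest when $Y$ has $m$ eigenvalues equal to $1/m$. Letting $\epsilon\to0$ and then $n\to\infty$, we obtain the value
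$$\ln\frac m2-\Psi\left(\frac m2\right)\ >\ \frac1m.$$
Hence, for every $m$, the bound of Theorem 1.3 cannot be replaced by $1/m$.
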